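# Error Estimation with the Exact Constant: A Sharp Gaussian Comparison for Infinite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely does the maximum error over a class of estimates follow its Gaussian counterpart, and how accurately can it be read off the data? For finite classes, optimal rates were obtained recently. For infinite classes, general bounds pass through a finite net and lose a power of the sample size. We remove this loss for the expected maximum error and for its expected shortfall. For every bounded class with uniform entropy $H$ and every distribution, the expected maximum error differs from its Gaussian value by at most
$$\frac1n\Big(1+\int_0^1\min\{H(\varepsilon),\sqrt{nH(\varepsilon)}\}\,d\varepsilon\Big),$$
up to logarithms. A lower bound, valid for each individual class, matches this up to logarithms and the contribution of scales below $1/n$. When $H(\varepsilon)\asymp\varepsilon^{-\alpha}$, the rate on the central limit scale is $n^{-1/2}$ for all $\alpha\le1$ and $n^{1/2-1/\alpha}$ for $1<\alpha<2$. A bootstrap attains the same accuracy with no data split and no complexity input.

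## 1. Introduction

We study the error estimation problem of Krishnamurthy, Lyubarskaja, Brunskill and Athey (2024) for sample means. Each $h$ in a class $\mathcal H$ has a mean $Ph$, an estimate $P_nh$ and an error $e_h=Ph-P_nh$. The task is to determine from the data how large $\sup_h e_h$ is.

**Example 1: Subgroup Means.** Let $h(x,y)=w(x)y$, where $y$ is an outcome and $w$ ranges over subgroup weightings, such as all monotone weightings of age. The maximum error sets the width of simultaneous confidence intervals.

**Example 2: Generalization and Excess Risk.** Let $\mathcal H$ be the losses of a model class. The maximum error is then the uniform generalization gap. Subtracting each model's excess risk before maximizing gives the localized quantity that governs empirical risk minimization.

Krishnamurthy et al. bound the maximum error using a holdout sample and no complexity input. They observe that their intervals are often about twice as wide as the ideal. Symmetrization and chaining also lose constant factors. The Gaussian limit and the bootstrap have the right constant asymptotically, so the question is how quickly they become accurate for an infinite class.

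**Contributions.** (i) **A comparison with leading constant one:** Theorem 2.2 bounds the gap between the empirical and Gaussian expected maxima, with no assumption on correlations, convexity or smoothness. (ii) **A lower bound for each class:** Theorem 2.3 shows that this remainder is the right one. (iii) **Data-driven error estimation:** a bootstrap estimates the mean and the expected shortfall of the maximum error to the same accuracy (Corollary 3.1). (iv) **Excess risk:** the expected excess risk of empirical risk minimization is sandwiched between two Gaussian values (Corollary 3.2).

### 1.1 Related Work

For $p$ estimates, **high-dimensional central limit theorems** begin with Chernozhukov, Chetverikov and Kato (2013). Rates near $n^{-1/2}$ first required non-degenerate correlations (Chernozhukov, Chetverikov and Koike, 2023; Fang et al., 2023). For arbitrary correlations, Gao and Zhang (2026) reached $n^{-1/3}$. The rate $n^{-1/2}$, up to logarithms, is due to Lopes and Masini (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026); see also arXiv:2612.19649. These are the closest results to ours. They use the stronger Kolmogorov distance, and we do not improve on them when $\log p$ is small.

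The general route to infinite classes is **discretization** (Chernozhukov, Chetverikov and Kato, 2014). Even with a finite-class error of order $(\log p)/\sqrt n$, a net of radius $\varepsilon$ leaves the error $H(\varepsilon)/\sqrt n+\int_0^\varepsilon\sqrt H$. Table 1 shows the result of optimizing this.

*Table 1. Error in the Gaussian approximation of $\sqrt n\,\mathbb E\sup_he_h$ when $H(\varepsilon)\asymp\varepsilon^{-\alpha}$, up to logarithms.*

| | general $\alpha<2$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=3/2$ |
|---|---|---|---|---|
| Discretization | $n^{-(2-\alpha)/(4+2\alpha)}$ | $n^{-3/10}$ | $n^{-1/6}$ | $n^{-1/14}$ |
| This paper | $n^{-1/2}+n^{1/2-1/\alpha}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/6}$ |

**Strong approximations** couple the whole process and give fast rates for classes with additional structure (Koltchinskii, 1994; Rio, 1994). They cannot give Theorem 2.2, because a coupling at rate near $n^{-1/2}$ is already impossible for discs in the plane (Beck, 1985).

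**Generic chaining** bounds an empirical supremum by a constant multiple of a Gaussian term plus a lower-order term, the $\gamma_1$ functional (Talagrand, 2021). Roughly, our theorem replaces the first term by its exact value, in both directions. Earlier comparisons with constant one include Talagrand (2002) and Sharma (2023). For concentration of the **bootstrap**, see Boucheron, Lugosi and Massart (2013) and Maillard and Saumard (2026).

Our proof borrows several devices: smoothing by noisy maxima (Dwork and Roth, 2014), Lindeberg interpolation, log-concavity of the probabilities of polyhedra, entropic optimal transport, and a disjointness argument in the spirit of Nazarov (2003). To our knowledge, the decomposition in Lemma 2.5 is new.

## 2. Gaussian Comparison Theory

We fix notation in Section 2.1, state the results in Section 2.2, and give the central argument in Section 2.3.

### 2.1 Problem Setup

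Let $X_1,\dots,X_n$ be i.i.d. from $P$, with $n\ge3$, and put $\Lambda=\log n$. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants. Let $\mathcal H$ be a countable class of measurable functions into $[0,1]$. Let $G$ be the centered Gaussian process with $\mathbb EG_hG_{h'}=\operatorname{Cov}_P(h,h')$.

An **offset** is a deterministic map $r:\mathcal H\to[-\infty,\infty)$ with finite supremum. Offsets encode subclasses, penalties and localization. Define
$$M=\sup_h\,(e_h+r_h),\qquad M^G=\sup_h\,(G_h/\sqrt n+r_h).$$

The **uniform entropy** $H(\varepsilon)$ is the supremum, over probability measures $Q$, of the log-size of subsets of $\mathcal H$ whose pairwise $L_2(Q)$ distances exceed $\varepsilon$. Set
$$\varphi(d)=\min\{d,\sqrt{nd}\},\qquad \Gamma_n=1+\int_0^1\varphi(H(\varepsilon))\,d\varepsilon,\qquad \rho_n=\frac{C_0\,\Gamma_n\Lambda^{10}}{n},$$
where $C_0$ is a sufficiently large absolute constant.

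**Assumption 2.1 (Uniform Entropy).** $\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon<\infty$. Equivalently, $\Gamma_n<\infty$.

This is assumed throughout. The class may depend on $n$.

### 2.2 Main Results

**Theorem 2.2 (Gaussian Comparison for the Maximum Error).** For every $P$ and every offset,
$$|\mathbb EM-\mathbb EM^G|\le\rho_n.$$

**Theorem 2.3 (Lower Bound for Each Class).** Let $\Gamma_n^-=\sup_{1/n\le\varepsilon\le1}\varepsilon\,\varphi(H(\varepsilon))$. For every $\mathcal H$ and $n$, there are a distribution $P$ and a finite subclass $\mathcal H'$ such that
$$\mathbb E\max_{h\in\mathcal H'}\frac{G_h}{\sqrt n}-\mathbb E\max_{h\in\mathcal H'}e_h\ \ge\ \frac{c\,\Lambda^{-3}\,\Gamma_n^--1}{n}.$$

**Remark 2.4 (Tightness).** We have $\Gamma_n\le1+\Lambda\Gamma_n^-+\sqrt n\int_0^{1/n}\sqrt H$. So the two theorems agree up to logarithms, a term of order $1/n$, and the scales below $1/n$. If $H(\varepsilon)\asymp\varepsilon^{-\alpha}$, then $\Gamma_n$ has order $1$ for $\alpha<1$ and $\log n$ for $\alpha=1$. For $1<\alpha<2$, both $\Gamma_n$ and $\Gamma_n^-$ have order $n^{1-1/\alpha}$. Thus the one-dimensional Berry–Esseen rate persists, up to logarithms, exactly until $\alpha=1$.

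### 2.3 Main Insight: Decomposing an Observation by Scale

One observation can move every $e_h$ by order $1/n$, while the identity of the maximizer can carry a great deal of information. A single net pays for the product of these two quantities. We split each observation into pieces so that a piece of size $\varepsilon$ is charged only for information at scale $\varepsilon$.

Let $\nu$ be a measure with full support on a finite set $\Omega$, of total mass at most $n$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $E=L_2(\nu)$, and $|\cdot|_\infty$ for the sup norm. For $R\ge1$, call a finite set $T\subset[-1,1]^\Omega$ **$R$-regular** if, for each $\varepsilon\in(0,1]$, it is covered by at most $e^{R/\varepsilon}$ sup-norm balls of radius $\varepsilon$.

Fix a positive probability vector $q$ on $T$. A **field** is a map $V:T\to E$, and $V(j)\in\mathbb R^T$ denotes its coordinate at $j\in\Omega$. Put
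$$(V,V')=\sum_tq_t\langle V_t,V'_t\rangle,\qquad\|V\|^2=(V,V),\qquad\|V\|_\infty=\max_t|V_t|_\infty.$$
Matrices indexed by $T$ act on fields coordinate by coordinate. A field $m$ is **sub-Gaussian** if $\sum_tq_te^{\langle v,m_t\rangle}\le e^{|v|^2/2}$ for all $v\in E$. Let $W$ be the field $W_t=t$.

**Lemma 2.5 (Decomposition).** Let $T$ be $R$-regular. Let the matrix $\mathcal L$ have nonpositive off-diagonal entries, with $\mathcal L\mathbf 1=0$ and $q^\top\mathcal L=0$. Suppose $m=\mathcal LW$ is sub-Gaussian and $\|m\|_\infty\le B\le1$. Then for each $\varepsilon\in[1/n,1]$ there is a field $U$ with
$$\|W-U\|_\infty\lesssim\Lambda^2\varepsilon,\qquad\|\mathcal LU\|^2\lesssim\Lambda^{7/2}R/\varepsilon,\qquad\|\mathcal LU\|_\infty\lesssim\Lambda B.$$

The proof is in Appendix B. In the application, $q$ is the law of the maximizer and $\|\mathcal LU\|^2$ is its Fisher information in the directions $U(j)$, integrated over $j$.

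**Proposition 2.6 (Finite Case).** Let $Q$ be a probability measure with full support on $\Omega$. Let $T$ be $R$-regular, with elements of $Q$-mean zero and pairwise sup-norm distances above $1/n$. Let $S_t=\sum_{i\le n}t(j_i)$, with $j_i$ i.i.d. from $Q$, and let $Z$ be centered Gaussian with the same covariance. Then for all $r\in\mathbb R^T$,
$$\big|\mathbb E\max_t(S_t+r_t)-\mathbb E\max_t(Z_t+r_t)\big|\lesssim R\Lambda^{15/2}.$$

*Proof.* **Step 1: Poissonization.** Let $S^k$ be the sum of $k$ observations and $a_k=\mathbb E\max_t(S^k_t+r_t)$. Dudley's bound in the sup norm gives $\mathbb E\max_t|S_t^k|\lesssim\sqrt{kR}$ and $\mathbb E\max_t|Z_t|\lesssim\sqrt{nR}$. Let $t^*$ maximize $S^k+r$, with ties broken in a fixed order. By Jensen's inequality and exchangeability,
$$0\le a_k-a_{k-1}\le\mathbb E\,t^*(j_k)=\mathbb ES^k_{t^*}/k\lesssim\sqrt{R/k}.$$
Hence $|a_k-a_n|\lesssim\sqrt R\,|\sqrt k-\sqrt n|$. Replacing $n$ by a Poisson$(n)$ sample size therefore costs $O(\sqrt R)$.

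**Step 2: Smoothing.** Let $K=\lceil\log_2(2n)\rceil$. Intersecting the covers at radii $2^{-1},\dots,2^{-k}$ gives nested partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots,\mathcal A_K$. Cells of $\mathcal A_k$ have diameter at most $2^{1-k}$, and $\log|\mathcal A_k|\le2^{k+1}R$. The cells of $\mathcal A_K$ are singletons.

Let $A_k(t)$ be the cell of $\mathcal A_k$ containing $t$. Take independent standard logistic variables $\ell_{k,A}$, and set
$$\zeta_t=b\sum_{k=1}^K2^{-k}\ell_{k,A_k(t)},\qquad b=C\Lambda^2,$$
with $C$ large. Then $\mathbb E\max_t|\zeta_t|\lesssim\Lambda^3R$. Define
$$\Psi_\tau(x)=\mathbb E\max_t\,(x_t+\sqrt\tau Z_t+\zeta_t).$$
The noise at level $K$ makes $\Psi_\tau$ smooth, with bounded derivatives of every positive order.

Fix $\tau\in(0,1]$ and $x$. The gradient $q=q(x)$ is the law of the maximizer, and it is positive. Let $\mathcal L=\operatorname{diag}(q)^{-1}\nabla^2\Psi_\tau(x)$, so that $(\mathcal Lv)_t=\partial_v\log q_t$. Each $q_t$ decreases in the other coordinates of $x$ and is unchanged by adding a constant to $x$. Also $\sum_tq_t=1$. So $\mathcal L$ has the matrix properties required in Lemma 2.5.

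Take $\nu=\tau nQ$ and write $\sqrt\tau Z_t=\langle t,g\rangle$, with $g$ standard Gaussian in $E$. Differentiating under a translation of $g$ gives
$$m_t:=(\mathcal LW)_t=\mathbb E[\,g\mid t\text{ is the maximizer}\,].$$
By Jensen's inequality, $m$ is sub-Gaussian.

If $t'$ first separates from $t$ at level $k$, then $|t(j)-t'(j)|\le2^{2-k}$. Suppose $t$ wins at $x$, and raise each $\ell_{k,A_k(t)}$ by $4|u|/b$. Then $t$ also wins at $x+uW(j)$. The logistic log-density is 1-Lipschitz, so
$$q_t(x+uW(j))\ge e^{-4K|u|/b}q_t(x)\qquad\text{for all real }u.$$
Thus $\|m\|_\infty\le B:=4K/b$. Our choice of $b$ makes $B\le1$ and makes the last bound in Lemma 2.5 at most $1$.

**Step 3: The Taylor remainder.** For $v\in\mathbb R^T$, let
$$\mathrm{Rem}(v)=\Psi_\tau(x+v)-\Psi_\tau(x)-q^\top v-\tfrac12v^\top\nabla^2\Psi_\tau(x)v.$$
Its gradient has entries $q_t(x+v)-q_t-q_t(\mathcal Lv)_t$, which sum to zero. The event that $t$ wins is jointly convex in $(x,g,\ell)$. By Prékopa's theorem $q_t(\cdot)$ is log-concave, so $q_t(x+v)\le q_te^{(\mathcal Lv)_t}$. When $\max_t|(\mathcal Lv)_t|\le1$, bounding the positive entries gives
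$$\sum_t|\partial_t\mathrm{Rem}(v)|\le2\sum_tq_t(\mathcal Lv)_t^2.\tag{1}$$

Let $l_*=\lfloor\log_2n\rfloor$. For $0\le l\le l_*$, let $U^l$ be given by Lemma 2.5 with $\varepsilon=2^{-l}$. Put $U^{-1}=0$ and $U^{l_*+1}=W$. For $0\le l\le l_*+1$,
$$\|U^l-U^{l-1}\|_\infty\lesssim\Lambda^22^{-l},\qquad\|\mathcal LU^l\|^2\lesssim\Lambda^{7/2}R\,2^l,\qquad\|\mathcal LU^l\|_\infty\le1,$$
where the last level uses $\|m\|^2\le n$. Integrate (1) along the segments from $U^{l-1}(j)$ to $U^l(j)$, and then over $j$:
$$\int|\mathrm{Rem}(W(j))|\,d\nu(j)\lesssim\sum_l\|U^l-U^{l-1}\|_\infty\big(\|\mathcal LU^l\|^2+\|\mathcal LU^{l-1}\|^2\big)\lesssim R\Lambda^{13/2}.\tag{2}$$
This holds for every $x$ and $\tau$.

**Step 4: Interpolation.** Let $\tilde S(u)$ be the compound Poisson process with rate $n$ and jumps $W(j)$, $j\sim Q$. Put $I(\tau)=\mathbb E\Psi_\tau(r+\tilde S(1-\tau))$. The jumps have mean zero. So the heat equation and the Poisson generator give
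$$I'(\tau)=-n\,\mathbb E\int\mathrm{Rem}(W(j))\,dQ(j),$$
with the remainder taken at $x=r+\tilde S(1-\tau)$. By (2), $|I'(\tau)|\lesssim R\Lambda^{13/2}/\tau$, so $|I(1)-I(1/n)|\lesssim R\Lambda^{15/2}$. Also
$$|I(1/n)-I(0)|\le1+n^{-1/2}\,\mathbb E\max_t|Z_t|\lesssim\sqrt R.$$
Removing $\zeta$ and applying Step 1 completes the proof. ∎

Appendix C derives Theorem 2.2 from this proposition, with $R\lesssim\Lambda^2\Gamma_n$.

## 3. Error Estimation Examples

We give a general recipe and then return to the two examples.

### 3.1 A Recipe without a Data Split

For an integrable random variable $Y$, the expected shortfall at level $\delta\in(0,1)$ is
$$\mathrm{ES}_\delta(Y)=\min_a\,\{a+\mathbb E(Y-a)_+/\delta\}.$$
It is the mean of the upper $\delta$-tail. The minimum is attained at the $(1-\delta)$-quantile (Rockafellar and Uryasev, 2002).

1. **Draw signs.** With independent uniform signs $\sigma_i$, form
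$$M^*=\sup_h\Big(\frac1n\sum_i\sigma_i\big(h(X_i)-P_nh\big)+r_h\Big).$$
2. **Estimate the mean.** Report $\mathbb E_\sigma M^*$.
3. **Bound the error.** Report $\hat\xi=\mathrm{ES}_\delta(M^*)$, computed conditionally on the data.

None of these steps uses $H$ or $\Gamma_n$.

**Corollary 3.1.** Fix an offset and $\delta\in(0,1)$.

(a) $\sup_a|\mathbb E(M-a)_+-\mathbb E(M^G-a)_+|\le\rho_n$.

(b) With probability at least $1-1/n$, $\sup_a|\mathbb E_\sigma(M^*-a)_+-\mathbb E(M-a)_+|\le\rho_n$. On this event,
$$|\mathbb E_\sigma M^*-\mathbb EM|\le\rho_n,\qquad|\hat\xi-\mathrm{ES}_\delta(M)|\le\rho_n/\delta.$$

(c) If $\mathrm{ES}_{\delta/2}(M^G)-\mathrm{ES}_\delta(M^G)\ge4\rho_n/\delta$, then $\Pr(M>\hat\xi)\le\delta+1/n$.

The proof is in Appendix E.

### 3.2 Confidence Intervals for Many Means

Apply the recipe to $\mathcal H\cup(1-\mathcal H)$ with $r=0$, so that $M=\sup_h|e_h|$. Under the condition in (c), the intervals $P_nh\pm\hat\xi$ cover simultaneously with probability at least $1-\delta-1/n$. For a fixed class and distribution, the left side of that condition is a positive multiple of $n^{-1/2}$ whenever some $h$ has positive variance. It therefore holds for all large $n$ if $H(\varepsilon)=O(\varepsilon^{-\alpha})$ with $\alpha<2$. For a single mean and $\delta=0.05$, the limiting half-width is $2.34$ standard errors, against the ideal $1.96$.

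### 3.3 Supervised Learning: Generalization and Excess Risk

For a loss class with $H(\varepsilon)=O(1/\varepsilon)$, part (b) estimates the expected uniform generalization gap to within $1/n$, up to logarithms. The gap itself is typically of order $n^{-1/2}$.

Offsets also give the excess risk. Take $\mathcal H$ finite so that optimizers exist; its size does not enter the bound. Let $\Delta_h=Ph-\min_{h'}Ph'$, and let $\hat h$ minimize $P_nh$. Let $\mathcal E(\theta)$ be the expectation of $\Delta_h$ at a maximizer of $G_h/\sqrt n-\theta\Delta_h$.

**Corollary 3.2.** For every $w\in(0,1)$,
$$\mathcal E(1+w)-2\rho_n/w\ \le\ \mathbb E\Delta_{\hat h}\ \le\ \mathcal E(1-w)+2\rho_n/w.$$

*Proof.* Let $V(\theta)$ and $V^G(\theta)$ be $\mathbb EM$ and $\mathbb EM^G$ for the offset $-\theta\Delta$. Since $\hat h$ maximizes $e_h-\Delta_h$, Theorem 2.2 gives
$$w\,\mathbb E\Delta_{\hat h}\le V(1-w)-V(1)\le V^G(1-w)-V^G(1)+2\rho_n\le w\,\mathcal E(1-w)+2\rho_n.$$
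The lower bound follows in the same way from $w\,\mathbb E\Delta_{\hat h}\ge V(1)-V(1+w)$. ∎

## 4. Conclusion

The accuracy of the Gaussian approximation to the expected maximum error is governed by the integral of the entropy, with a transition at $H(\varepsilon)\asymp1/\varepsilon$. Up to that point, an infinite class has the same rate as a single mean, apart from logarithms. The bootstrap attains this accuracy without knowing the entropy.

**Limitations:** The sharp rate is proved for expectations and expected shortfalls, not for the Kolmogorov distance. Difference quotients in Corollary 3.1(a) give $\Pr(M>a+w)\le\Pr(M^G>a)+2\rho_n/w$, and the same with $M$ and $M^G$ exchanged. If $r=0$ and $\sup_hG_h$ has a bounded density, this yields the square root of our rate in Kolmogorov distance. That still improves on the discretization exponent for $\alpha>2/3$, but we do not claim it is optimal. We have not optimized the constants or the power of $\log n$. The condition in Corollary 3.1(c) is not checked from the data, and the recipe requires maximizing over $\mathcal H$.

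## Appendix

- Appendix A lists the published results that we use.
- Appendix B proves the decomposition lemma.
- Appendices C, D and E prove Theorem 2.2, Theorem 2.3 and Corollary 3.1.

## A. Standard Results

**(F1) Prékopa (1973).** Marginals of log-concave functions are log-concave.

**(F2) Hargé (2004) and Strassen (1965).** Let $z$ have mean $p$ and a log-concave density with respect to the standard Gaussian law on a Euclidean space $E$. Then $z-p$ is dominated by a standard Gaussian $g$ in the convex order. Hence there is a coupling with $\mathbb E[g\mid z]=z-p$, and under it
$$\mathbb E|g-(z-p)|^2=\dim E-\mathbb E|z-p|^2.$$

**(F3) Sudakov and Dudley** (see Boucheron et al., 2013). If $N$ centered jointly Gaussian variables have pairwise $L_2$ distances at least $u$, their expected maximum is at least $cu\sqrt{\log N}$. Let $J=\int_0^1\sqrt{1+H}$, and note that $J\lesssim\Gamma_n$. Dudley's bound gives, for all points $x_i$ and reals $c_i$,
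$$\mathbb E\sup_{\operatorname{Var}_P(h-h')\le u^2}|G_h-G_{h'}|\lesssim\int_0^u\sqrt H,\qquad \mathbb E_\sigma\sup_h\Big|\sum_ic_i\sigma_i(h(x_i)-Ph)\Big|\lesssim J\Big(\sum_ic_i^2\Big)^{1/2}.$$
By symmetrization and contraction, $\mathbb E\sup_f|P_kf-Pf|\lesssim J/\sqrt k$ when $f$ ranges over $\mathcal H$ or over the functions $(h-h')^2$.

**(F4) Chatterjee (2005).** Suppose two Gaussian vectors in $\mathbb R^N$ have equal means, and the variances of their corresponding increments differ by at most $v$. Then their expected maxima differ by at most $\sqrt{v\log N}$.

**(F5) Fat-shattering.** Let $d(\varepsilon)$ be the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $s_j$ such that every $\sigma\in\{\pm1\}^d$ has some $h_\sigma\in\mathcal H$ with $\sigma_j(h_\sigma(x_j)-s_j)\ge\varepsilon$ for all $j$. For $\varepsilon\in(0,1]$:

- On any $N$ points, $\mathcal H$ is covered by $\exp(Cd(c\varepsilon)\log^2(2N/\varepsilon))$ sup-norm balls of radius $\varepsilon$ (Alon et al., 1997).
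- $H(\varepsilon)\le Cd(c\varepsilon)\log(2/\varepsilon)$ (Mendelson and Vershynin, 2003).
- $d(\varepsilon)\le CH(c\varepsilon)$, by the Gilbert–Varshamov bound.

## B. Proof of the Decomposition Lemma

Let $\operatorname{Ent}(v)$ be the Shannon entropy of $v_t$ when $t\sim q$. If $\mu$ is sub-Gaussian, its conditional mean on an event of probability $a$ has norm at most $\sqrt{2\log(1/a)}$. Conditioning on the value of $v$ and applying Cauchy–Schwarz gives
$$(v,\mu)\le\|v\|\sqrt{2\operatorname{Ent}(v)}.\tag{3}$$

A **kernel** is a stochastic matrix $\mathcal K$ with $q^\top\mathcal K=q^\top$. By Jensen's inequality, kernels contract $\|\cdot\|$ and $\|\cdot\|_\infty$ and preserve sub-Gaussianity. Scalar functions act on fields entrywise. Write $\operatorname{soft}_\theta(y)=\operatorname{sign}(y)(|y|-\theta)_+$.

### B.1 Large Entries of a Sub-Gaussian Drift

**Lemma B.1.** Let $T$ be $R$-regular, $\varepsilon\in[1/n,1]$, $L=R/\varepsilon$ and $s\ge\varepsilon$. Let $\mathcal K$ be a kernel such that $\mu=(W-\mathcal KW)/s$ is sub-Gaussian and $\|\mu\|_\infty\le1$. Then
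$$\|\operatorname{soft}_{C\Lambda\varepsilon/s}(\mu)\|^2\lesssim\Lambda^{3/2}L.$$

The plan is to move $W$ to a nearby field $u$ for which both $u$ and $\mathcal Ku$ have approximations of low entropy. Inequality (3) then applies.

*Proof.* **Step 1: An auxiliary problem.** Put
$$\eta=n^{-1/2},\qquad\omega(y)=\eta\varepsilon\cosh(y/\varepsilon),\qquad\chi(y)=\omega'(y)=\eta\sinh(y/\varepsilon),\qquad\lambda=\frac{\eta\varepsilon}{\log(e|T|)}.$$
The constant function $\eta$ has norm at most $1$ in $E$. Let $g$ have the standard Gaussian law $\gamma$ on $E$. Over fields $u$ and vectors $\beta\in\mathbb R^T$, minimize
$$\mathbb E\,\lambda\log\sum_te^{(\langle u_t,g\rangle+\beta_t)/\lambda}-\sum_tq_t\beta_t+\sum_tq_t\int\omega(t-u_t)\,d\nu.$$
The objective is unchanged by adding a constant to $\beta$, so we may impose $q^\top\beta=0$. The first term is at least $\max_t\beta_t$ and the last is coercive in $u$. A minimizer $(u,\beta)$ therefore exists.

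Let $y=W-u$, and let $\pi_t(z)$ be the probability weights proportional to $e^{(\langle u_t,z\rangle+\beta_t)/\lambda}$. The first-order conditions are
$$\mathbb E\pi_t(g)=q_t,\qquad p_t:=\mathbb E[g\,\pi_t(g)]/q_t=\chi(y_t).\tag{4}$$
So $\gamma_t=\pi_t\gamma/q_t$ is a probability measure with mean $p_t$, and $\sum_tq_t\gamma_t=\gamma$. Each $\pi_t$ is log-concave.

**Step 2: $\|p\|^2\lesssim L$.** Choose a field $a$ with at most $e^L$ values and $\|W-a\|_\infty\le\varepsilon$. Put $v=c_0\chi(a-u)$ for a small constant $c_0>0$.

Take independent standard Gumbel variables $\xi_t$. Given $g$, the maximizer $\hat t$ of $\langle u_t,g\rangle+\beta_t+\lambda\xi_t$ has law $\pi(g)$. Given $\xi$, let $C_t\subset E$ be the set on which $t$ is the strict maximizer. Almost surely these sets cover $E$ up to a null set.

Suppose $t\ne t'$ and $a_t=a_{t'}$. For $z\in C_t$ and $z'\in C_{t'}$,
$$\langle u_t-u_{t'},z-z'\rangle>0,\qquad\langle u_t-u_{t'},v_t-v_{t'}\rangle\le0,$$
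the second because $\chi$ is increasing. Thus $C_t-v_t$ and $C_{t'}-v_{t'}$ are disjoint. Summing over the values of $a$,
$$\mathbb E\exp\big(\langle v_{\hat t},g\rangle-\tfrac12|v_{\hat t}|^2\big)=\mathbb E_\xi\sum_t\gamma(C_t-v_t)\le e^L.$$
Jensen's inequality gives $(v,p)-\|v\|^2/2\le L$. For reals with $|w-w'|\le1$,
$$\sinh w\,\sinh w'\ge c\sinh^2w-C,\qquad\sinh^2w'\le e^2(1+\sinh^2w).$$
Hence $(v,p)\ge c_0(c\|p\|^2-C)$ and $\|v\|^2\le e^2c_0^2(1+\|p\|^2)$. For small $c_0$ this proves $\|p\|^2\lesssim L$.

Since $|\sinh w|\ge|w|$, we also get $\|y\|\le\sqrt n\|p\|$, so $\|u\|^2\lesssim nL$. Put $D_t^2=\dim E-\mathbb E_{\gamma_t}|z-p_t|^2$, which is nonnegative by (F2). The law of total variance gives
$$\sum_tq_tD_t^2=\|p\|^2\lesssim L.$$

**Step 3: Near-maximizers have low entropy.** Let $F(z)=\max_t(\langle u_t,z\rangle+\beta_t)$, with convex conjugate $F^*$. For $w\in E$ define
$$\operatorname{gap}(w,t)=F^*(w)+\mathbb E_{\gamma_t}F-\langle w,p_t\rangle.$$
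This is nonnegative by Fenchel's inequality.

*Claim.* Let $\kappa\ge n^{-3/2}$ and $L'\ge L$. Suppose a field $x$ satisfies $\|x\|^2\lesssim nL'$ and $\sum_tq_t\operatorname{gap}(x_t,t)\lesssim\kappa L'$. Then some field $\hat x$ satisfies
$$\|x-\hat x\|^2\lesssim\kappa^2L',\qquad\operatorname{Ent}(\hat x)\lesssim\Lambda L'.\tag{5}$$

To prove this, fix an integer $k\ge1$. Let $\mathcal D_k$ be the set of $w$ with $|w|^2\le nk$ that have a witness $t$, meaning
$$|p_t|^2+D_t^2\le k,\qquad\operatorname{gap}(w,t)\le\kappa k.$$
Fix $w_0\in\mathcal D_k$ with witness $t_0$, and a radius $\varrho\ge\kappa\sqrt k$. Let $\mathcal B=\{w\in\mathcal D_k:|w-w_0|\le\varrho\}$. For $w\in\mathcal B$ with witness $t$,
$$\operatorname{gap}(w,t_0)+\operatorname{gap}(w_0,t)=\operatorname{gap}(w,t)+\operatorname{gap}(w_0,t_0)+\langle w-w_0,p_t-p_{t_0}\rangle.$$
So $\operatorname{gap}(w,t_0)\le4\varrho\sqrt k$. By Fenchel's inequality, for every $z$,
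$$\langle w,z-p_{t_0}\rangle\le\operatorname{gap}(w,t_0)+F(z)-\mathbb E_{\gamma_{t_0}}F.$$
Since $z-p_{t_0}$ is centered under $\gamma_{t_0}$, it follows that
$$\mathbb E_{\gamma_{t_0}}\sup_{w\in\mathcal B}\langle w-w_0,z-p_{t_0}\rangle\le4\varrho\sqrt k.$$
By (F2), replacing $z-p_{t_0}$ by $g$ costs at most $\varrho D_{t_0}\le\varrho\sqrt k$. Sudakov's bound then covers $\mathcal B$ by $e^{Ck}$ balls of radius $\varrho/2$ centered in $\mathcal B$. Start from $\varrho=2\sqrt{nk}$ and halve $O(\Lambda)$ times. This covers $\mathcal D_k$ by $e^{C\Lambda k}$ balls of radius $\kappa\sqrt k$.

Now set
$$k_t=\big\lceil1+|p_t|^2+D_t^2+|x_t|^2/n+\operatorname{gap}(x_t,t)/\kappa\big\rceil.$$
Then $x_t\in\mathcal D_{k_t}$ and $\sum_tq_tk_t\lesssim L'$. Let $\hat x_t$ be the center of a ball containing $x_t$ in the cover of $\mathcal D_{k_t}$. A random positive integer has entropy at most its mean, so $\operatorname{Ent}(\hat x)\lesssim\Lambda\sum_tq_tk_t$. This proves the claim.

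We apply it first to $u$. We have $F^*(u_t)\le-\beta_t$. Also, $F(z)$ exceeds the $\pi(z)$-average of the scores $\langle u_t,z\rangle+\beta_t$ by at most $\lambda\log|T|$. Therefore
$$\sum_tq_t\operatorname{gap}(u_t,t)\le\mathbb EF(g)-q^\top\beta-(u,p)\le\eta\varepsilon.\tag{6}$$
The claim with $\kappa=\eta\varepsilon$ gives a field $\hat u$ with
$$\|u-\hat u\|^2\lesssim\varepsilon^2L/n,\qquad\operatorname{Ent}(\hat u)\lesssim\Lambda L.$$

**Step 4: $(p,\mu)\lesssim\sqrt\Lambda\,L$.** Let $\psi$ be $\chi$ clipped to $[-1,1]$. Almost everywhere,
$$|\psi'|\le(|\psi|+\eta)/\varepsilon\le2/\varepsilon.\tag{7}$$
Since $\|\mu\|_\infty\le1$ and $(|w|-1)_+\le w^2$, we have $(p-\psi(y),\mu)\le\|p\|^2\lesssim L$.

Let $p^\infty=\psi(W-\hat u)$. By (7), $\|\psi(y)-p^\infty\|\lesssim\sqrt{L/n}$. As $\|\mu\|\le\sqrt n$, this gives $(\psi(y)-p^\infty,\mu)\lesssim\sqrt L$. It also gives $\|p^\infty\|\lesssim\sqrt L$.

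For $k\ge0$, choose a field $a^k$ with at most $e^{2^kL}$ values and $\|W-a^k\|_\infty\le2^{-k}\varepsilon$. Put $p^k=\psi(a^k-\hat u)$ and $p^{-1}=0$. By (7) and Grönwall's inequality,
$$\|p^k-p^\infty\|\lesssim2^{-k}(\|p^\infty\|+1)\lesssim2^{-k}\sqrt L.$$
Also $\operatorname{Ent}(p^k-p^{k-1})\lesssim(2^k+\Lambda)L$. By (3),
$$(p^\infty,\mu)=\sum_{k\ge0}(p^k-p^{k-1},\mu)\lesssim\sum_{k\ge0}2^{-k}L\sqrt{2^k+\Lambda}\lesssim\sqrt\Lambda\,L.$$

**Step 5: Conclusion.** Convexity of $\omega$ and the identity $p=\omega'(y)$ give
$$(p,\mathcal Ky-y)\le\sum_{t,t'}q_t\mathcal K_{tt'}\int\big(\omega(y_{t'})-\omega(y_t)\big)\,d\nu=0.$$
Hence $(p,u-\mathcal Ku)\le(p,W-\mathcal KW)=s(p,\mu)$.

By convexity, $F^*((\mathcal Ku)_t)\le-(\mathcal K\beta)_t$. Using $q^\top\mathcal K\beta=q^\top\beta$, then (6) and Step 4,
$$\sum_tq_t\operatorname{gap}((\mathcal Ku)_t,t)\le\eta\varepsilon+(p,u-\mathcal Ku)\lesssim s\sqrt\Lambda\,L.$$
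The claim with $\kappa=s$ and $L'=\sqrt\Lambda L$ gives a field $\hat x$ with $\|\mathcal Ku-\hat x\|^2\lesssim s^2\sqrt\Lambda L$ and $\operatorname{Ent}(\hat x)\lesssim\Lambda^{3/2}L$.

Let $y_0=\chi^{-1}(1)\lesssim\Lambda\varepsilon$. Since $\chi'\ge1/\varepsilon$ outside $[-y_0,y_0]$, we have $\|\operatorname{soft}_{y_0}(y)\|\le\varepsilon\|p\|\lesssim s\sqrt L$. Put $f=(\hat u-\hat x)/s$ and $\theta=2y_0/s$. The identity $s\mu=(u-\mathcal Ku)+(y-\mathcal Ky)$ now gives
$$\mu=f+b+e,\qquad\operatorname{Ent}(f)\lesssim\Lambda^{3/2}L,\qquad\|b\|_\infty\le\theta,\qquad\|e\|^2\lesssim\sqrt\Lambda\,L.$$
Here $b$ comes from $y$ clipped at $\pm y_0$, and $e$ collects the three remaining errors.

Let $f'=\operatorname{soft}_\theta(f)$. Entrywise, $(f')^2\le f'(f+b)$. By (3),
$$\|f'\|^2\le(f',\mu)-(f',e)\lesssim\|f'\|\sqrt{\Lambda^{3/2}L}.$$
Finally, $|\operatorname{soft}_{2\theta}(\mu)|\le|f'|+|e|$ entrywise, which proves the lemma. ∎

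### B.2 Proof of Lemma 2.5

The matrix $-\mathcal L$ generates a Markov chain with stationary law $q$. So
$$\mathcal K_s=(I+s\mathcal L)^{-1}=\int_0^\infty e^{-w}e^{-sw\mathcal L}\,dw$$
is a kernel. Put $m_s=\mathcal K_sm=(W-\mathcal K_sW)/s$. This field is sub-Gaussian, and $\|m_s\|_\infty\le B$. For $s\ge\varepsilon$, let $w_s=\operatorname{soft}_{C\Lambda\varepsilon/s}(m_s)$. By Lemma B.1,
$$\|m_s-w_s\|_\infty\lesssim\Lambda\varepsilon/s,\qquad\|w_s\|^2\lesssim\Lambda^{3/2}R/\varepsilon,\qquad\|w_s\|_\infty\le B.$$

Let $s_*$ be the first number in $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least $\sqrt n$. The sums below run over the $O(\Lambda)$ earlier terms. The resolvent identity $\mathcal K_s-\mathcal K_{2s}=s\mathcal K_{2s}\mathcal K_s\mathcal L$ gives
$$W=\varepsilon m_\varepsilon+\sum_ss\,\mathcal K_{2s}m_s+\mathcal K_{s_*}W.$$
Define
$$U=\sum_ss\,\mathcal K_{2s}w_s+\mathcal K_{s_*}W.$$
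Then $\|W-U\|_\infty\lesssim\Lambda^2\varepsilon$. Since $s\mathcal L\mathcal K_{2s}=(I-\mathcal K_{2s})/2$,
$$\mathcal LU=\tfrac12\sum_s(I-\mathcal K_{2s})w_s+m_{s_*}.$$
We have $\|m_{s_*}\|\le2\sqrt n/s_*\le2$. The triangle inequality gives the other two bounds. ∎

## C. Proof of Theorem 2.2

By monotone convergence we may assume that $\mathcal H$ is finite and the offsets are real. Multiply everything by $n$. We must compare the sums $ne_h$ with $\sqrt nG_h$, and we make three reductions, each of cost $O(\Gamma_n)$.

Let $\varepsilon_1=2\inf\{\varepsilon\ge1/n:H(\varepsilon)\le n\}$. Monotonicity of $H$ gives
$$H(\varepsilon_1)\le n,\qquad n\varepsilon_1\le2\Gamma_n,\qquad uH(u)\le\Gamma_n\ \text{ for }u\ge\varepsilon_1.\tag{8}$$
Since $\sqrt{nH}\le n+\varphi(H)$, every $u\lesssim\varepsilon_1$ satisfies
$$nu+\sqrt n\int_0^u\sqrt H\lesssim\Gamma_n.\tag{9}$$

**Step 1: Finite support, empirical side.** Let $Q$ be the empirical law of $N=n^4$ independent draws from $P$. Sample $n$ of their indices with replacement. Replacing repeated indices by unused ones produces an i.i.d. sample from $P$, and changes at most $n^2/N$ terms in expectation. By (F3), centering at $Qh$ instead of $Ph$ costs $O(nJ/\sqrt N)$. So, on average over $Q$, replacing $P$ by $Q$ changes the expected empirical maximum by $O(\Gamma_n)$.

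**Step 2: Finite support, Gaussian side.** Take an $\varepsilon_1$-net of $\mathcal H$ in $L_2((P+Q)/2)$ with at most $e^n$ points. Assign each $h$ to a net point within $\varepsilon_1$, and give each net point the largest offset assigned to it. By (F3) and (9), passing to the net costs $O(\Gamma_n)$ for both Gaussian processes.

By (F3), $v=\sup_{h,h'}|\operatorname{Var}_P(h-h')-\operatorname{Var}_Q(h-h')|$ has mean $O(J/\sqrt N)$. By (F4), the expected maxima on the net differ by at most $\sqrt{nv\cdot n}$, whose mean is $O(\sqrt J)$.

**Step 3: A regular set.** Condition on $Q$ and let $\Omega$ be its support. By (F5) and (8), there is $\varepsilon_0=C\varepsilon_1$ with the following property. For $\varepsilon\ge\varepsilon_0/2$, the set $\{Qh-h:h\in\mathcal H\}\subset[-1,1]^\Omega$ is covered by sup-norm balls of radius $\varepsilon$ whose number has logarithm at most
$$C\Lambda^2H(c\varepsilon)\le R/\varepsilon,\qquad R=C'\Lambda^2\Gamma_n.$$
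Let $T$ be a maximal subset with pairwise sup-norm distances above $\varepsilon_0$. Then $\log|T|\le2R/\varepsilon_0$, so the covering bound holds for $T$ at smaller radii too. Thus $T$ is $R$-regular.

Pass to $T$, assigning offsets as in Step 2. This costs at most $n\varepsilon_0$ on the empirical side and $C\sqrt n\int_0^{\varepsilon_0}\sqrt H$ on the Gaussian side. Both are $O(\Gamma_n)$ by (9).

Proposition 2.6 bounds the remaining difference by $C\Gamma_n\Lambda^{19/2}$. Average over $Q$ and divide by $n$. ∎

## D. Proof of Theorem 2.3

Let $A=\sup_{\varepsilon\ge c/n}\varepsilon\varphi(d(\varepsilon))$. By (F5) and concavity of $\varphi$, $A$ is finite and $\Gamma_n^-\lesssim\Lambda A$. Choose $\varepsilon\ge c/n$ such that $d=d(\varepsilon)$ satisfies $\varepsilon\varphi(d)\ge A/2$. If $d<20$, then $A\lesssim1$, the claimed lower bound is nonpositive, and a singleton suffices. So assume $d\ge20$, and take shattered points $x_1,\dots,x_d$ with functions $h_\sigma$.

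**Localization.** We find $K$ such that, on these points, $\mathcal H$ is covered by at most $2^{d/4}$ sup-norm balls of radius $K\varepsilon$. Let $C_1$ be a large constant.

- If $d>C_1n^3$, take $K=1/\varepsilon\lesssim n$. One ball suffices.
- Otherwise, note that $\varphi(d(u\varepsilon))\le2\varphi(d)/u$ for $u\ge2$, by the choice of $\varepsilon$. Concavity gives $d(u\varepsilon)\le2d/u$. By (F5), $K=C\Lambda^2$ works.

Since $d+1\le2^{d/4}$, at least $2^{d/2}$ patterns $\sigma$ have the same number of plus signs and have $h_\sigma$ in the same ball. A Hamming ball of radius $d/20$ has at most $2^{0.3d}$ elements. So at least $2^{d/5}$ of these patterns are pairwise more than $d/20$ apart. Let $\mathcal H'$ be the corresponding functions.

For distinct $h,h'\in\mathcal H'$, the difference $h-h'$ is at least $2\varepsilon$ on at least $d/40$ points, and at most $-2\varepsilon$ on as many. With $Q$ uniform on the shattered points, this gives $\operatorname{Var}_Q(h-h')\ge\varepsilon^2/10$.

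**The distribution.** For $0<k\le n$, let $P=(1-k/n)\delta_{x_1}+(k/n)Q$. Then $\operatorname{Var}_P\ge(k/n)\operatorname{Var}_Q$, and Sudakov's bound gives
$$\sqrt n\,\mathbb E\max_{\mathcal H'}G_h\ge c\,\varepsilon\sqrt{kd}.$$
Fix $h_0\in\mathcal H'$ and replace each $h$ by $(h-h_0)-(h-h_0)(x_1)$. This does not change the expected maximum error. The new functions vanish at $x_1$ and are bounded by $4K\varepsilon$ on the support of $P$. Hence
$$n\,\mathbb E\max_{\mathcal H'}e_h\le8K\varepsilon k.$$
Take $k=\min\{n,c_1d/K^2\}$ with $c_1$ small. The difference is then at least $c\varepsilon\sqrt{kd}/2$. In the first case above, $k=n$ if $C_1$ is large enough. In both cases,
$$\varepsilon\sqrt{kd}\gtrsim\varepsilon\varphi(d)/\Lambda^2\gtrsim\Gamma_n^-/\Lambda^3.\qquad∎$$

## E. Proof of Corollary 3.1

We enlarge $C_0$ as needed.

**(a)** Adjoin the zero function with offset $0$, and give the other functions the offsets $r-a$. This changes $\Gamma_n$ by at most a constant factor. Apply Theorem 2.2.

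**(b)** Shift the offset so that $\sup_hr_h=0$. Then $M$ and $M^*$ lie in $[-1,1]$. Fix $a$, and let $r'$ be the offset on the enlarged class from (a). Define
$$Y=\mathbb E_\sigma\sup_h\Big(\sum_i\sigma_i(h(X_i)-Ph)+nr'_h\Big).$$

*Mean.* The functions $(x,\sigma)\mapsto(1+\sigma(h(x)-Ph))/2$ have uniform entropy at most $H(\varepsilon)+\log(C/\varepsilon)$ and covariance $\operatorname{Cov}_P/4$. Theorem 2.2 for this class, together with (a), gives
$$|\mathbb EY/n-\mathbb E(M-a)_+|\lesssim\Gamma_n\Lambda^{10}/n.$$

*Fluctuation.* Let $Y_i$ be $Y$ with the $i$-th summand deleted. For a finite class, let $h^*$ be the maximizer in $Y$ and put $c_i=\mathbb E_\sigma[\sigma_i(h^*(X_i)-Ph^*)]$. Jensen's inequality and evaluation at $h^*$ give $0\le Y-Y_i\le c_i\le1$. By (F3),
$$\sum_ic_i^2=\mathbb E_\sigma\sum_ic_i\sigma_i(h^*(X_i)-Ph^*)\lesssim J\Big(\sum_ic_i^2\Big)^{1/2}.$$
So $\sum_i(Y-Y_i)^2\lesssim J^2$, and these bounds on $Y-Y_i$ pass to countable classes by taking limits. For $|\lambda|\le1$, the Efron–Stein inequality gives
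$$\operatorname{Var}(e^{\lambda Y/2})\lesssim\lambda^2J^2\,\mathbb Ee^{\lambda Y}.$$
Iterating this inequality over $\lambda,\lambda/2,\dots$ (Boucheron et al., 2013, Section 3.6) yields $\Pr(|Y-\mathbb EY|>CJu)\le4e^{-u}$.

*Centering.* Replacing $Ph$ by $P_nh$ changes $Y$ by at most $\sqrt n\sup_h|e_h|$. By (F3) and the bounded differences inequality, this is $O(J+\sqrt u)$ with probability at least $1-e^{-u}$.

Take $u=C\Lambda$ and a union bound over a grid of spacing $1/n$ in $[-1,1]$. Both functions of $a$ are 1-Lipschitz, and their difference is constant on each side of this interval. This proves the uniform bound. Its two consequences follow by taking $a=-1$ and by the definition of expected shortfall.

**(c)** Let $v$ be the $(1-\delta)$-quantile of $M$. Then
$$\mathrm{ES}_\delta(M)=v+\mathbb E(M-v)_+/\delta,\qquad\mathrm{ES}_{\delta/2}(M)\le v+2\,\mathbb E(M-v)_+/\delta.$$
By (a) and the hypothesis,
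$$\mathrm{ES}_\delta(M)-v\ \ge\ \mathrm{ES}_{\delta/2}(M)-\mathrm{ES}_\delta(M)\ \ge\ 4\rho_n/\delta-3\rho_n/\delta=\rho_n/\delta.$$
So $\hat\xi\ge v$ on the event in (b), and $\Pr(M>\hat\xi)\le\Pr(M>v)+1/n\le\delta+1/n$. ∎
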